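# On the Square-Root Horizon Cost of Planning with Abstractions and Potential-Based Reward Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value Iteration needs about $H=1/(1-\gamma)$ Bellman backups. Shaping the task once with the value function of an abstraction changes only a logarithm in this bound. We determine how much can be saved by shaping repeatedly, with abstractions that the planner builds itself. Given $N$ sampled transitions per state-action pair, $\tilde\Theta(1+\min\{\sqrt H,\,H/N\})$ backups are necessary and sufficient to solve a general discounted Markov Decision Process. In particular, $\tilde O(\sqrt H)$ backups suffice with no samples and no structural assumption. The lower bound holds for all randomized planners, whereas deterministic planners need $\Omega(H)$ backups. The $H/N$ bound is attained in polynomial time. The sample-free bound concerns backups only, and its algorithm uses exponential computation between them.

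## 1 Introduction

Long horizons make dynamic programming expensive. Each iteration of Value Iteration (VI) consults the whole model and carries information one step further, so the number of iterations grows linearly with the effective horizon $H$. This is unavoidable for methods that only form linear combinations of earlier iterates and their backups [12, 18].

Potential-Based Reward Shaping (PBRS) [20] lets a planner bring in other information. A natural source is an abstraction, that is, a simpler model whose value function serves as the potential [6]. Canonaco et al. [3] obtain large empirical gains in this way. Their analysis of VI, however, only replaces the initial error inside the logarithm of the bound $H\ln(\text{error}/\epsilon)$. They also study the bias that arises when the shaped task is solved over a short horizon, and they propose learning abstractions automatically as future work.

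This leaves a basic question open. Can abstractions and PBRS reduce the factor $H$ itself, once the cost of obtaining the abstraction is counted?

We answer it up to logarithmic factors, by providing:

- A way to turn an inaccurate abstraction into a sound potential for the true task, by *squaring* its value function (Section 3).
- A polynomial-time planner that learns its abstractions from $N$ samples per pair and uses $\tilde O(1+H/N)$ backups (Theorem 1). The best previous trade-off we know of is $\tilde O(1+H/\sqrt N)$ [17].
- A planner that learns its abstractions from the backups themselves and uses $\tilde O(\sqrt H)$ of them in total, on every task (Theorem 2).
- Lower bounds with no restriction on the form of the algorithm. They show that both results are optimal, and that randomization is necessary (Theorems 3 and 4).

## 2 Background

### 2.1 The Planning Problem

A Markov Decision Process (MDP) has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(y\mid s,a)$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$ and $Pg(s,a)=\sum_yP(y\mid s,a)g(y)$. The expression $Pg^2$ means $P(g^2)$. Norms of functions are sup norms. In a *goal-oriented* MDP the only reward is $1$, paid on reaching a goal.

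A planner *solves* the MDP to accuracy $\epsilon$ if it returns a function $V$ with $\|V-V^*\|\le\epsilon$ and a policy $\pi$ with $V^\pi\ge V^*-\epsilon$. The accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1/3]$. We put
$$\Lambda=\ln\frac{|\mathcal S||\mathcal A|H}{\epsilon\delta},$$
and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$. Arithmetic is exact.

### 2.2 Potential-Based Reward Shaping

Shaping with a potential $\phi:\mathcal S\to\mathbb R$ replaces the expected reward by
$$r_\phi(s,a)=r(s,a)+\gamma P\phi(s,a)-\phi(s).$$
It preserves optimal policies and turns $V^*$ into $V^*-\phi$ [20].

The planner knows $\mathcal S$, $\mathcal A$ and $\gamma$, and has two kinds of access to the task:

- A **backup** takes any $\phi$ and returns the table $r_\phi$.
- A **sample** from $(s,a)$ is an independent draw from $P(\cdot\mid s,a)$.

One iteration of VI is one backup followed by a maximum over actions. Since $r_0=r$, backups amount to matrix-vector products with $P$. The whole model can be read with $|\mathcal S|+1$ backups, so the interesting case is $|\mathcal S|\gg H$.

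## 3 Abstractions for Repeated PBRS

An abstraction can only be trusted over a limited horizon. We therefore reduce the task to a sequence of short-horizon tasks, and then show how an abstraction solves each of them.

### 3.1 Removing the Bias of a Short Horizon

The reduction in this subsection is known [8, 17]. Fix $L\in[1,H]$ and let $\beta=1-1/L$. For a potential $V$, let $U_V$ be the optimal value function under rewards $r_V$, transitions $P$ and discount $\beta$. Then $G(V)=V+U_V$ satisfies
$$G(V)=\max_a\{r+(\gamma-\beta)PV+\beta P\,G(V)\}.$$
Hence $G$ fixes $V^*$ and is a contraction with factor $(\gamma-\beta)/(1-\beta)=1-L/H$.

Set $\zeta=\epsilon/(4H^2)$ and $k_*=\lceil (H/L)\ln(1/\zeta)\rceil$. Suppose that
$$V_0=0,\qquad \|V_{k+1}-G(V_k)\|\le\zeta\quad(k<k_*).\tag{1}$$
Then $\|V_k-V^*\|\le He^{-kL/H}+H\zeta$. At $k=k_*$ this is at most $\epsilon/(2H)$, so $V_{k_*}$ and its greedy policy solve the MDP. Along the way, $\|V_k\|\le3H$ and $\|r_{V_k}\|\le7H$.

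### 3.2 Correcting the Potential

To compute $U_V$, we maintain a second potential $\psi$ and the shaped costs
$$c(s,a)=\psi(s)-r_V(s,a)-\beta P\psi(s,a).$$
The error $J=\psi-U_V$ solves $J=\min_a\{c+\beta PJ\}$. We keep $c\ge0$, which implies $J\ge0$, together with a bound $J\le\Delta$. Initially $\psi\equiv7HL$ and $\Delta=14H^2$.

Call $W:\mathcal S\to\mathbb R$ a **correction** if
$$W(s)\le c(s,a)+\beta PW(s,a)\ \text{ for all }s,a,\qquad J-W\le\tfrac{15}{16}\Delta.\tag{2}$$
Replacing $\psi$ by $\psi-W$ keeps the costs nonnegative and multiplies $\Delta$ by $15/16$. The new costs take one backup to compute. Thus $K$ corrections give $U_V$ within $14H^2e^{-K/16}$. When constructing a correction we rescale so that $\Delta=1$.

By an *abstraction* we mean a transition model $\hat P$ known to the planner. A model over aggregated states gives one, by spreading each abstract transition over the states of its target class. We solve the abstraction with the true shaped costs and an option to quit at cost $1$:
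$$f(s)=\min\Big\{1,\ \min_a\big[c(s,a)+\beta\hat Pf(s,a)\big]\Big\}.\tag{3}$$
The function $f$ need not satisfy the first condition in (2). Squaring it creates slack proportional to the variance of the next-state value, and this slack absorbs the model error.

**Lemma 1 (Squared Potential).** *Let $c\ge0$ and $J\le1$. Suppose that, at every state-action pair,*
$$(\hat Pf)^2\le Pf^2+\frac1{16L},\qquad (PJ)^2\le\hat PJ^2+\frac1{16L}.\tag{4}$$
*Then $W=f^2/2-1/32$ is a correction.*

*Proof.* The map $x\mapsto x^2/2$ is increasing and $1$-Lipschitz on $[0,1]$. Hence, for $x,y,b\in[0,1]$ and $c\ge0$,
$$x\le c+by\quad\Longrightarrow\quad x^2/2\le c+by^2/2.\tag{5}$$
By (3), (5) and (4), we have $f^2/2\le c+\beta Pf^2/2+1/(32L)$. Since $1-\beta=1/L$, this says that $W\le c+\beta PW$.

The same argument, started from $J\le c+\beta PJ$, shows that $g=J^2/2-1/32$ satisfies $g\le c+\beta\hat Pg$. Also $g\le1$. The right-hand side of (3) is a monotone contraction, so $g\le f$. Now (5) with $b=1$ gives $f^2/2\ge J^4/8-1/32$. Therefore
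$$J-W\le J-J^4/8+1/16\le15/16.\qquad\square$$

Every application below rests on the following estimate.

**Lemma 2 (Two Draws).** *Let $X,X'$ be i.i.d. in $[0,1]$ and $\bar X=(X+X')/2$. Then*
$$\mathbb E\,e^{(\bar X^2-\mathbb E[X^2])/4}\le1,\qquad \mathbb E\,e^{((\mathbb EX)^2-\bar X^2)/4}\le1.$$

*Proof.* Let $v=\operatorname{Var}X$, and let $Z$ be either numerator in the exponents. Then $\mathbb EZ=-v/2$ and $|Z-\mathbb EZ|\le1$. Squaring is $2$-Lipschitz on $[0,1]$, so $\operatorname{Var}Z\le4\operatorname{Var}\bar X=2v$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get $\mathbb Ee^{Z/4}\le\exp(-v/8+2v/16)=1$. $\square$

## 4 The Benefit of Repeated PBRS

We begin with an abstraction supplied by a designer. Its quality is measured by the Bhattacharyya distance
$$\lambda=\max_{s,a}\Big(-\ln\sum_y\sqrt{P(y\mid s,a)\hat P(y\mid s,a)}\Big).$$

**Proposition 1 (Given Abstraction).** *Given $\hat P$ and $\lambda$, a deterministic planner solves the MDP with $O\big((1+\lambda H)\ln^2(H/\epsilon)\big)$ backups.*

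*Proof.* If $\lambda>1/256$, use VI. Otherwise take $L=\min\{H,1/(256\lambda)\}$. Fix a pair and a function $g:\mathcal S\to[0,1]$, and let $\bar X$ be the average of $g$ at two independent successors. The Cauchy–Schwarz inequality and Lemma 2 give
$$e^{-2\lambda}\le\big(\mathbb E_Pe^{\bar X^2/4}\big)^{1/2}\big(\mathbb E_{\hat P}e^{-\bar X^2/4}\big)^{1/2}\le\exp\frac{Pg^2-(\hat Pg)^2}{8}.$$
Thus $(\hat Pg)^2\le Pg^2+16\lambda$, and the same holds with the two models exchanged. So (4) always holds. Each step of (1) takes $O(\ln(H/\epsilon))$ corrections. $\square$

If the abstract probabilities have small relative error $x$, then $\lambda=O(x^2)$. Relative errors of order $H^{-1/2}$ therefore cost only logarithms, and larger errors slow the method down gradually.

An abstraction learned from few samples can be very far from $P$ in this distance, because it misses most successors. However, Lemma 1 only needs it to be accurate on two functions.

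**Theorem 1 (Abstractions Learned from Samples).** *For every $L\in[1,H]$, there is a planner that solves every MDP with probability at least $1-\delta$, using*
$$O(L\Lambda^2)\text{ samples per pair}\qquad\text{and}\qquad O\big((H/L)\Lambda^2\big)\text{ backups}.$$
*Its number of arithmetic operations is polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$ and $\Lambda$.*

Theorem 1 (proof in Appendix A.1) says that an abstraction with about $L$ successors per action lets one backup do the work of about $L$ iterations of VI. The abstractions are built once and reused throughout.

We now remove the samples. Random potentials can be chosen so that polylogarithmically many backups reveal one sampled successor for every pair. These successors are dependent across pairs, because all pairs see the same potentials. We handle this with a larger abstraction, which remembers the samples it has used and never uses one twice.

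**Theorem 2 (Square-Root Acceleration).** *There is a randomized planner that uses no samples and solves every MDP, with probability at least $1-\delta$, in $O(\sqrt H\,\Lambda^5)$ backups.*

The planner (proof in Appendix A.2) spends $\tilde O(\sqrt H)$ backups on building abstractions and $\tilde O(\sqrt H)$ on shaping. Its abstractions have $|\mathcal S|\,2^{\tilde O(\sqrt H)}$ states, so Theorem 2 is not a running-time improvement.

## 5 Lower-Bound Analysis

We now show that no other use of backups and samples does better. The planners in this section may query arbitrary real potentials and perform unlimited computation.

### 5.1 Deterministic Planners

**Theorem 3 (No Deterministic Acceleration).** *Let $R+2\le H/10$. For every deterministic planner with $R$ backups and no samples, there is a goal-oriented MDP with two actions and $O(H^2)$ states on which its policy is not $1/3$-optimal.*

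*Proof.* Take layers $0,\dots,R$ of $w=10(R+1)^2$ states each, and a layer $R+1$ of two states. The two actions of the initial state lead to these two states. Actions have no effect elsewhere.

Each layer $b\le R$ carries a vector $z_b\in[-1,1]^w$ with sum zero, and $z_{R+1}=\pm(1,-1)$. State $y$ of layer $b\ge1$ moves to state $y'$ of layer $b-1$ with probability $(1+z_b(y)z_{b-1}(y'))/w$. The vector $z_0$ has entries $\pm1$. Its positive states lead to the goal and the others to a dead end.

We choose $z_b$ when the $b$-th query arrives. Consider the vectors of $[-1,1]^w$ orthogonal to the constants and to the first $b$ queries restricted to layer $b$. Let $z_b$ be a vertex of this polytope. All but at most $b+1$ of its entries are $\pm1$.

On layers up to $b$, the answer to query $b$ is determined by $z_0,\dots,z_b$. On every higher layer, orthogonality makes the expected potential equal to the plain average over the layer below. So the answers are consistent with all later choices, and none depends on $z_{R+1}$.

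By induction, state $y$ of layer $b$ reaches the goal with probability $(1+a_bz_b(y))/2$, where $a_b=\prod_{j<b}\|z_j\|_2^2/w\ge0.9$. The values of the two initial actions differ by at least $0.9\gamma^{R+2}\ge0.81$. For one sign of $z_{R+1}$, the returned policy loses at least half of this gap. $\square$

### 5.2 Randomized Planners

Samples quickly reveal the vectors in the construction above, so randomized planners call for a different one.

**Theorem 4 (Samples versus Backups).** *There are absolute constants $c_0,C>0$ such that the following holds for all large $H$. Let $N\ge0$ and $R\ge1$ be integers with*
$$R(N+R)\le c_0H/\ln^4H.$$
*For every randomized planner that uses at most $N$ samples from each pair and at most $R$ backups, there is a goal-oriented MDP with two actions and at most $H^C$ states on which it returns a $1/3$-optimal policy with probability less than $1/2$.*

The hard MDP (proof in Appendix A.3) is a chain of $R+1$ stages. Crossing a stage requires a random walk to drift upwards. The drift comes from slightly biased actions hidden among many unbiased ones, and it is too weak to find by sampling.

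A backup aimed at the right walk would detect the drift. However, many walks share their intermediate states, and a backup can be aimed at only a small fraction of them. The planner learns where to aim only by resolving the previous stage. A drift of about $(N+R)^{-1/2}$ stays hidden, and it becomes decisive after about $N+R$ steps. This explains the product $R(N+R)$.

**Corollary 1 (Backup Complexity).** *Let $\epsilon=\delta=1/3$, and consider MDPs with two actions and at most $H^C$ states. With $N\ge0$ samples per pair, the optimal worst-case number of backups is*
$$1+\min\{\sqrt H,\ H/N\},$$
*up to factors polylogarithmic in $H$. Here $H/0=\infty$.*

*Proof.* In this class $\Lambda=O(\ln H)$, so Theorems 1 and 2 give the upper bound. One backup is needed to see the rewards, and Theorem 4 then forces $R(N+R)>c_0H/\ln^4H$. $\square$

## 6 Related Works

Cipollone et al. [6] and Canonaco et al. [3] take potentials from given abstractions. Gupta et al. [13] and Golowich and Moitra [11] bound regret given value predictions. These works take the side information as an input, while Theorems 1 and 2 also pay for it.

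The operator $G$ is the multi-step greedy operator of Efroni et al. [8]. Cheng et al. [5] use the same short-horizon task to exploit a heuristic. Solving an approximate model with rewards corrected by a true backup is the idea of Operator Splitting VI [21]. Its sup-norm guarantee asks for model error of order $1/H$, whereas Proposition 1 covers every error level.

The closest earlier results come from variance-reduced VI, which combines backups with samples [23]. Jin et al. [16] use $\tilde O(1)$ backups and $\tilde O(H^2)$ samples per pair. In [17] they reuse samples across short-horizon subproblems, obtaining $\tilde O(H/L)$ backups with $\tilde O(L^2)$ samples. Our outer loop follows that scheme. Lemma 1 lowers $L^2$ to $L$, and Theorem 4 shows that this is optimal. If a sample per pair costs as much as a backup, their trade-off balances at $H^{2/3}$ and ours at $H^{1/2}$.

Goyal and Grand-Clément [12] obtain square-root acceleration for evaluating reversible chains. They and Lee and Ryu [18] prove lower bounds under a linear-span condition. Their hard instances have one action, so their oracle agrees with ours there, and Theorem 2 shows that the span condition cannot be dropped for randomized methods. Algorithms for general sup-norm contractions avoid polynomial dependence on $H$, but use a number of queries polynomial in $|\mathcal S|$ [4, 9].

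Several tools are borrowed. We use the absorbing-state argument of Agarwal et al. [1] and the randomly shifted rounding of Saks and Zhou [22]. Lemma 3 is a version of precision sampling [2, 15]. Theorem 4 uses a chain of hidden objects in the spirit of Nemirovski [19], and the second-moment method for mixtures [14].

## 7 Conclusions and Future Work

Abstractions and repeated PBRS reduce the number of Bellman backups from about $H$ to about $\sqrt H$, even when the abstractions must be learned from those backups. With $N$ samples per pair, the count falls further to $H/N$ once $N>\sqrt H$. Both rates are optimal up to logarithms.

Three questions remain open. The first is whether Theorem 2 can be attained in polynomial time. The second is what happens when a total sample budget can be moved adaptively between pairs, since Theorem 4 assumes a cap on each pair. The third is whether acceleration is possible when a backup reveals only the maximum over actions.

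## A Proofs

In Appendices A.1 and A.2, $\iota\ge1$ is a confidence parameter and $n=\lceil128L\iota\rceil$.

### A.1 Proof of Theorem 1

**One correction.** Fix $c\ge0$ with $J\le1$. A *batch* consists of fresh samples $F_i(s,a)$ and $F'_i(s,a)$, $i\le n$, for every pair. Define
$$P_ig(s,a)=\tfrac12\big[g(F_i(s,a))+g(F_i'(s,a))\big],\qquad \hat P=\frac1n\sum_{i=1}^nP_i.$$
Fix $(s,a)$, and let $g:\mathcal S\to[0,1]$ be independent of the samples at this pair. By Lemma 2 and Markov's inequality, each of the two inequalities
$$(Pg)^2-\frac{4\iota}n\ \le\ \frac1n\sum_i(P_ig)^2\ \le\ Pg^2+\frac{4\iota}n\tag{6}$$
fails with probability at most $e^{-\iota}$. By Jensen's inequality, the middle term lies between $(\hat Pg)^2$ and $\hat Pg^2$. The left inequality with $g=J$ therefore gives the second half of (4).

The solution $f$ of (3) depends on the samples. For $u\in[0,1]$, let $f^{s,u}$ equal $u$ at $s$ and solve (3) at all other states. This function is independent of the samples at $s$. By contraction, $\|f^{s,u}-f^{s,u'}\|\le|u-u'|$, and $f=f^{s,f(s)}$.

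Apply the right inequality of (6) to $f^{s,u}$ for all $u\in\{0,1/n,\dots,1\}$. Taking $u$ nearest to $f(s)$ gives
$$(\hat Pf)^2\le Pf^2+\frac{4\iota+2}n\le Pf^2+\frac1{16L}.$$
By Lemma 1, the batch yields a correction except with probability $3n|\mathcal S||\mathcal A|e^{-\iota}$.

**Reusing the batches.** Let $\zeta'=\zeta\delta/(8|\mathcal S|k_*)$ and $K=\lceil16\ln(14H^2/\zeta')\rceil=O(\Lambda)$. Draw $K$ batches once. At outer step $k$, estimate $G(V_k)$ by $K$ corrections, using batch $j$ for the $j$-th correction. Obtain $V_{k+1}$ by rounding this estimate down to the grid $\zeta(\mathbb Z+\omega_k)$, where the $\omega_k$ are independent and uniform on $[0,1]$.

Define an ideal sequence by $\bar V_0=0$, with $\bar V_{k+1}$ the same rounding of the exact $G(\bar V_k)$. It satisfies (1) and is independent of the samples.

Imagine running the corrections from each $\bar V_k$. The input to correction $j$ is then independent of batch $j$. For a suitable $\iota=O(\Lambda)$, a union bound shows that all $k_*K$ corrections succeed except with probability $\delta/4$. In that case each $G(\bar V_k)$ is estimated within $\zeta'$.

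The shift $\omega_k$ is independent of $\bar V_k$. So the probability that some coordinate of some $G(\bar V_k)$ lies within $\zeta'$ of its grid is at most $2|\mathcal S|k_*\zeta'/\zeta=\delta/4$. Outside these two failure events, induction gives $V_k=\bar V_k$ for all $k$.

The planner uses $2nK=O(L\Lambda^2)$ samples per pair and $O(k_*K)$ backups. Equation (3) describes an explicit MDP with discount $\beta$. Policy iteration solves it in a number of operations polynomial in $|\mathcal S|$, $|\mathcal A|$ and $L$ [24]. $\square$

### A.2 Proof of Theorem 2

A *successor map* is a random function $F:\mathcal S\times\mathcal A\to\mathcal S$ with $F(s,a)\sim P(\cdot\mid s,a)$ for each pair. Its values at different pairs may be arbitrarily dependent.

**Lemma 3 (Successors from Backups).** *For every constant $C_1$, a planner can use $O(\Lambda^3)$ backups and fresh randomness to compute a map that coincides with a successor map except with probability $e^{-C_1\Lambda}$.*

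*Proof.* A *trial* draws a Poisson process on $\mathcal S\times(0,1]$ whose intensity is counting measure times Lebesgue measure. It also draws $d$ independent uniform two-colourings of the points.

Fix a pair and let $p=P(\cdot\mid s,a)$. Give the point $(y,u)$ weight $p(y)/u$. For any set $Y$ of points, the potential $\phi(y)=\sum_{u:(y,u)\in Y}1/u$ reveals the total weight of $Y$, for all pairs at once. We query the following sets:

- all points, obtaining the total weight $Z$;
- one colour class of each colouring;
- for each bit of the binary name of a state, the points whose state has that bit equal to $1$.

The trial *passes* if $Z\ge2$ and every colouring has a class of weight at least $0.9Z$. It is *good* if it passes and some point has weight greater than $Z/2$. In a good trial, a weighted majority vote on each bit recovers the state of that point. For each pair, the planner outputs the vote of its first passing trial.

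*A good trial gives an exact sample.* Call a point large if its weight is at least $1$. In the coordinates (state, weight), large points have the product intensity $p(y)z^{-2}dz$ on $z\ge1$, and they are independent of the other points. Given all weights and colours, their states are therefore i.i.d. with law $p$. Goodness depends only on weights and colours, and the recovered point is large.

*Good trials are frequent.* The points that are not large have expected total weight $\sum_yp(y)\ln(1/p(y))\le\Lambda$. So their total is at most $2\Lambda$ with probability at least $1/2$. Independently, with probability $e^{-1}/(18\Lambda)$, there is exactly one large point and its weight is at least $18\Lambda$. Together these events make the trial good, so this has probability at least $1/(100\Lambda)$.

*Other trials rarely pass.* Suppose all weights are at most $Z/2$. The difference between the two colour classes has second moment at most $Z^2/2$. It reaches $0.8Z$ in absolute value with probability less than $0.8$. So the trial passes with probability at most $0.8^d$.

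Take $O(\Lambda^2)$ trials and $d=O(\Lambda)$. Let $F(s,a)$ be the state recovered in the first good trial, or an independent draw from $p$ if there is none. This is a successor map. A union bound over pairs and trials shows that the output equals $F$ with the stated probability. $\square$

**Lemma 4 (Correction from Dependent Successors).** *Fix $c\ge0$ with $J\le1$. From $4n$ independent successor maps one can compute a correction, except with probability $3n|\mathcal S||\mathcal A|e^{-\iota}$.*

*Proof.* Pair up the maps and define $P_1,\dots,P_{2n}$ as in Appendix A.1. For $T\subseteq[2n]$ with $|T|=n$, put $f_T\equiv1$. For $|T|>n$, put
$$f_T(s)=\min\Big\{1,\ \min_a\Big[c(s,a)+\frac\beta{|T|}\sum_{i\in T}P_if_{T\setminus\{i\}}(s,a)\Big]\Big\}.$$
The function $f_T$ depends only on the $P_i$ with $i\in T$.

Let $\mathbb E_\sigma$ denote the average over all permutations $\sigma$ of $[2n]$, and let $T_j=\sigma([j])$. Define
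$$w_j=\tfrac12\mathbb E_\sigma f_{T_j}^2,\qquad w=\frac1n\sum_{j=n}^{2n-1}w_j,\qquad W=w-\frac1{32}.$$

*First condition in (2).* Fix $(s,a)$, and for $n\le j<2n$ let
$$Z_j=(P_{\sigma(j+1)}f_{T_j})^2-Pf_{T_j}^2.$$
For fixed $\sigma$, Lemma 2 applies to $Z_j$ conditionally on $P_{\sigma(1)},\dots,P_{\sigma(j)}$. Hence $\mathbb E\exp(\sum_jZ_j/4)\le1$. By Jensen's inequality, $\mathbb E\exp(\mathbb E_\sigma\sum_jZ_j/4)\le1$ as well. So $\mathbb E_\sigma\sum_jZ_j\le4\iota$ except with probability $e^{-\iota}$.

Given $T_{j+1}$, the index $\sigma(j+1)$ is uniform in it. Thus (5) and Jensen's inequality give
$$w_{j+1}\le c+\tfrac\beta2\,\mathbb E_\sigma(P_{\sigma(j+1)}f_{T_j})^2=c+\beta Pw_j+\tfrac\beta2\,\mathbb E_\sigma Z_j.$$
Average over $j$ and use $0\le w_j\le1/2$. This yields
$$w\le c+\beta Pw+\frac{2\iota+1/2}n\le c+\beta Pw+\frac1{32L},$$
and so $W\le c+\beta PW$.

*Second condition in (2).* Let
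$$\eta(T)=\max_{s,a}\Big[(PJ)^2-\frac1{|T|}\sum_{i\in T}(P_iJ)^2\Big]_+.$$
For $|T|\ge n$, Lemma 2 gives $\mathbb Ee^{n\eta(T)/4}\le1+|\mathcal S||\mathcal A|$. By the inequalities of Jensen and Markov, $\mathbb E_\sigma\eta(T_j)\le4\iota/n\le1/(32L)$ for all $n<j\le2n$, except with probability $2n|\mathcal S||\mathcal A|e^{-\iota}$.

Define $d(T)=0$ for $|T|=n$, and otherwise
$$d(T)=\frac{\eta(T)}2+\frac\beta{|T|}\sum_{i\in T}d(T\setminus\{i\}).$$
Summing a geometric series gives $\mathbb E_\sigma d(T_j)\le1/64$.

We claim that $f_T\ge J^2/2-d(T)$. This is clear for $|T|=n$. For larger $T$, use the induction hypothesis, the inequality $P_iJ^2\ge(P_iJ)^2$, and (5):
$$c+\frac\beta{|T|}\sum_{i\in T}P_if_{T\setminus\{i\}}\ \ge\ c+\frac\beta2(PJ)^2-d(T)\ \ge\ \frac{J^2}2-d(T).$$
Since also $1\ge J^2/2$, the claim follows. By (5) again, $f_T^2/2\ge J^4/8-d(T)$. Therefore $J-W\le7/8+1/64+1/32<15/16$. $\square$

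To prove Theorem 2, run the planner of Appendix A.1 with $L=\sqrt H$. Let each batch consist of $4n$ maps from Lemma 3, and compute corrections by Lemma 4. The reuse argument needs only independence between batches, so with true successor maps the planner fails with probability at most $\delta/2$.

For a large enough $C_1$, all $4nK=O(\sqrt H\Lambda^2)$ computed maps coincide with independent successor maps except with probability $\delta/2$. They cost $O(\sqrt H\Lambda^5)$ backups, and shaping costs a further $O(\sqrt H\Lambda^2)$. $\square$

### A.3 Proof of Theorem 4

Let $t$ be the power of two in $[H,2H)$, and let $\ell=\ln t$. With a large absolute constant $C_0$, set
$$D=t^6,\quad q=t^4,\quad k=t^{10},\quad M=t^{26},\quad B=R+1,$$
$$\theta=40(N+R)\ell,\qquad \nu^2=\frac1{C_0\ell},\qquad \kappa^2=\frac{\nu^2}{N+\theta},\qquad m=\Big\lceil\frac{64\ell}{\kappa^2}\Big\rceil.$$
Then $Bm\ell=O(R(N+R)\ell^4)$. Choosing $c_0$ small makes this an arbitrarily small constant fraction of $H$. In particular, $B$, $m$ and $N+\theta$ are at most $t$.

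**Step 1: labels that backups cannot address together.** Each label $i\in[M]$ carries functions $h_i:[D]\to[q]$ and $\xi_i:[D]\to\{\pm1\}$. A list of at most $R$ functions on $[D]\times[q]$ *exposes* $i$ if there are a set $X\subseteq[D]$ with $|X|\le N$ and a function $v$ in the span of the list such that
$$\Big(\sum_{x\notin X}\xi_i(x)\,v(x,h_i(x))\Big)^2>\theta\sum_{x\notin X}v(x,h_i(x))^2.$$
Suppose $i$ is not exposed. Let $\Pi$ be the orthogonal projection in $\mathbb R^D$ onto the span of the vectors $v(\cdot,h_i(\cdot))$ and of at most $N$ coordinate vectors. Splitting off these coordinates gives
$$\|\Pi\xi_i\|_2^2\le N+\theta.\tag{7}$$

We claim that the labels can be chosen so that:

- **(a)** for $i\ne j$, the functions $h_i$ and $h_j$ agree on at most a $t^{-3}$ fraction of $[D]$;
- **(b)** every list exposes at most a $t^{-5}$ fraction of the labels.

Choose all values of all $h_i$ and $\xi_i$ independently and uniformly. The number of agreements in (a) is binomial with mean $t^2$. By a Chernoff bound it is at most $t^3$ for all $i\ne j$, with probability $1-o(1)$.

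For (b), first fix a list, a set $X$ and $h_i$. Exposure through $X$ means that $\|\Pi'\xi_i\|_2^2>\theta$ for a fixed projection $\Pi'$ of rank at most $R$. With $g$ a standard Gaussian vector,
$$\mathbb Ee^{\|\Pi'\xi_i\|_2^2/4}=\mathbb Ee^{\langle\Pi'g,\xi_i\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi'g\|_2^2/4}\le2^{R/2}.$$
So a fixed list exposes a random label with probability at most $(D+1)^N2^{R/2}e^{-\theta/4}\le t^{-9}$.

To pass to all lists we use two standard facts:

- At most $(8edp/u)^u$ sign patterns are realized by $p\ge u$ real polynomials of degree at most $d$ in $u$ variables. This is Warren's bound, in the form of [10].
- If a set family has at most $\mathcal N$ traces on any $M$ points, then the frequencies in $M$ i.i.d. draws are uniformly within $\alpha$ of the probabilities, except with probability $8\mathcal Ne^{-M\alpha^2/32}$ [7, Theorem 12.5].

After padding with zero functions, a list has $DqR\le t^{11}$ real parameters. For a fixed label and $X$, non-exposure says that a symmetric $R\times R$ matrix, with entries quadratic in the parameters, is positive semidefinite. This is decided by the signs of the $R$ coefficients of its characteristic polynomial, which have degree at most $2R$.

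There are at most $M(D+1)^NR$ such polynomials for $M$ labels. Hence $\ln\mathcal N=O(t^{12}\ell)\le t^{13}$. Taking $\alpha=t^{-6}$ gives (b) with probability $1-o(1)$. Fix labels satisfying (a) and (b), and make them public.

**Step 2: the MDP.** There are three kinds of states, where $i,j\in[M]$:

- *entries* $(b,j)$, for $0\le b\le B$;
- *nodes* $(b,j,i,\tau,p)$, for $1\le b\le B$, steps $0\le\tau\le m$ and integer positions $|p|\le\tau$;
- for each $(b,j,\tau,p)$ with $\tau<m$, a *bus*, which is a copy of $[D]\times[q]\times\{\pm1\}$ shared by all labels $i$.

The entry $(0,1)$ is the goal, and the other entries $(0,j)$ are dead ends. The transitions are as follows.

1. At the initial state, the agent chooses an entry $(B,j)$.
2. At entry $(b,j)$ with $b\ge1$, it chooses $i$ and moves to the node $(b,j,i,0,0)$.
3. At a node $(b,j,i,\tau,p)$ with $\tau<m$, it chooses one of $k$ *rows*. Each row has its own vector $z\in[-1,1]^D$. The row leads to the state $(x,h_i(x),e)$ of the bus $(b,j,\tau,p)$ with probability $(1+e\,z(x))/(2D)$.
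4. At the state $(x,y,e)$ of this bus, it chooses any $i'$ with $h_{i'}(x)=y$ and moves to the node $(b,j,i',\tau+1,p+e\,\xi_{i'}(x))$. Bus states with no such $i'$ are dead ends.
5. A node $(b,j,i,m,p)$ leads to the entry $(b-1,i)$ if $p>\kappa m/2$, and to a dead end otherwise.

Each choice is implemented by a binary tree of depth $O(\ell)$, with every row attached to a single state-action pair. The MDP then has two actions and $t^{O(1)}$ states. For small $c_0$, every trajectory ends within $O(Bm\ell)\le H/10$ steps.

Only the row vectors are unknown. Let $I_0=1$, and draw $I_1,\dots,I_B$ independently and uniformly from $[M]$. Start with independent vectors $z\sim\mathcal N(0,\nu^2\mathrm{Id})$. The *live nodes* of stage $b$ are the nodes $(b,I_b,I_{b-1},\tau,p)$ with $\tau<m$, and there are $m^2\le t^2$ of them. At each live node, independently, *plant* one uniformly chosen row by adding $\kappa\xi_{I_{b-1}}$ to its vector.

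The *drift* of a row with label $i$ is $\mathbb E[e\,\xi_i(x)]=\langle z,\xi_i\rangle/D$. Its Gaussian part has standard deviation $\nu/\sqrt D\le\kappa/t^2$. The number of Gaussian coordinates is $t^{O(1)}$, with an exponent independent of $C_0$. So for large $C_0$, the following hold with probability $1-o(1)$:

- all row vectors lie in $[-1,1]^D$;
- all planted rows have drift at least $3\kappa/4$;
- all other rows have drift at most $\kappa/4$.

Call such an outcome *valid*.

**Step 3: a good policy reveals $I_B$.** Fix a valid outcome. From the entry $(b,I_b)$, the agent can keep the label $I_{b-1}$ and always use the planted row. By the Azuma–Hoeffding inequality, it reaches $(b-1,I_{b-1})$ except with probability $e^{-\kappa^2m/32}\le t^{-2}$. The optimal value at the initial state is therefore at least $\gamma^{H/10}(1-1/t)\ge0.8$.

Now start from $(b,j)$ with $j\ne I_b$, under any policy. No planted row is available in this stage. To reach $(b-1,I_{b-1})$, one of two things must happen:

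- The agent switches from another label to $I_{b-1}$. Since $x$ is uniform under every row, (a) bounds this probability by $mt^{-3}\le t^{-2}$.
- It keeps the label $I_{b-1}$ throughout and ends above $\kappa m/2$. By Azuma–Hoeffding, this has probability at most $t^{-2}$.

Summing over stages, every entry $(B,j)$ with $j\ne I_B$ has value at most $2/t$. A $1/3$-optimal policy must thus choose $(B,I_B)$ with probability at least $0.4$.

**Step 4: one stage per backup.** We strengthen the planner. In place of $N$ samples from a row, it sees $N$ independent uniform coordinates $x$ and the values $z(x)$, from which it can simulate the samples.

For a potential $\phi$ and a bus, write $v(x,y)=\phi(x,y,1)-\phi(x,y,-1)$. Apart from known terms, a backup reveals $\langle z,v(\cdot,h_i(\cdot))\rangle$ for each row with label $i$ that leads to this bus. All observations are now linear in the row vectors. We define them by the same formulas on invalid outcomes, extending the planner arbitrarily where needed.

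Let *world $b$* be the experiment in which rows are planted only in stages $1,\dots,b$. The real experiment is world $B$. Consider the record consisting of all the $I_j$, the planner's randomness, the coordinate observations, and the first $b-1$ backups. Let $\varepsilon_b$ be the total variation distance between its laws in worlds $b$ and $b-1$. With $\varepsilon_0=0$, we claim that
$$\varepsilon_b\le\varepsilon_{b-1}+2t^{-3}.\tag{8}$$

Let $E_b$ be the event that, on some bus $(b,I_b,\tau,p)$, the functions $v$ of the first $b-1$ queries expose $I_{b-1}$. The event $E_1$ is empty.

Let $b\ge2$. In world $b-2$, the label $I_{b-1}$ is uniform and independent of the queries and of $I_b$. By (b), $E_b$ has probability at most $t^2\cdot t^{-5}$ there. The first $b-1$ queries are determined once $b-2$ backups have been answered. So in world $b-1$, the event $E_b$ has probability at most $\varepsilon_{b-1}+t^{-3}$.

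Stop the record just before the answer to a query that would cause $E_b$. By coupling, $\varepsilon_b$ is at most the probability of $E_b$ in world $b-1$ plus the distance between the stopped records. It remains to bound this distance by $t^{-3}$.

Condition on all the $I_j$, the planner's randomness, the sampled coordinates $x$, and all rows outside the live nodes of stage $b$. These have the same law in both worlds. Let $\mathbb E_0$ denote expectation in world $b-1$, where the remaining vectors $z_\rho$ are centred Gaussians. Let $\Pi_\rho$ project onto the span of the functionals observed on row $\rho$ in the stopped record, and put
$$\mu_\rho=(\kappa/\nu)\,\Pi_\rho\,\xi_{I_{b-1}}.$$
By (7), $\|\mu_\rho\|_2\le1$.

Process the observations one at a time, orthonormalizing the functionals within each row. Each new functional is determined by the past and is orthogonal to the earlier ones on its row. Its value is therefore conditionally Gaussian with variance $\nu^2$. Multiplying the conditional densities shows that shifting each row $\rho$ by $a_\rho\kappa\xi_{I_{b-1}}$ gives the stopped record the likelihood ratio
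$$\mathcal L_a=\prod_\rho\exp\Big(a_\rho\langle\mu_\rho,z_\rho/\nu\rangle-\tfrac12a_\rho^2\|\mu_\rho\|_2^2\Big).$$
In particular, $\mathbb E_0\mathcal L_a=1$ for every fixed vector $a$.

World $b$ is the uniform mixture over indicator vectors $a$ that select one row at each live node. For two such vectors,
$$\mathcal L_a\mathcal L_{a'}=\mathcal L_{a+a'}\exp\Big(\sum_\rho a_\rho a'_\rho\|\mu_\rho\|_2^2\Big)\le\mathcal L_{a+a'}\,\exp\langle a,a'\rangle.$$
Independent choices of $a$ and $a'$ agree at each node with probability $1/k$. So the $\chi^2$-divergence of the mixture from world $b-1$ is at most
$$(1+2/k)^{t^2}-1\le4t^{-8}.$$
The total variation distance is then at most $t^{-4}$, which proves (8).

**Conclusion.** By (8), $\varepsilon_B\le2t^{-2}$, and the record defining $\varepsilon_B$ contains all $R=B-1$ backups. Guess $I_B$ by running the returned policy through the initial choice, whose transitions are known. In world $B-1$ the guess is independent of $I_B$. In the real experiment it is therefore correct with probability at most $1/M+2t^{-2}=o(1)$.

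If the planner succeeded with probability at least $1/2$ on every valid MDP, Step 3 would make the guess correct with probability at least $0.2-o(1)$. This is a contradiction for large $H$. $\square$
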